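# The Lipschitz margin of unknown input observers for a class of long coupled wave PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a nonlinearity any unknown input observer can tolerate in the coupled wave systems of Ghaderi and Jacob. We keep their measurements and matching condition. As in their example, the wave, damping and stiffness matrices are multiples of the identity, and the nonlinearity acts pointwise. After scaling, the system has length $\ell$ and damping $\beta$, and for $n\ge2$ equations their observer can fail at a Lipschitz constant $\rho(\beta)\le\beta$. We prove that the worst-case margin of the best causal observer is $(1+o(1))\max\{\rho(\beta),\sqrt{8/(3\ell)}\}$ as $\ell,n\to\infty$, uniformly in $\beta$. The lower bound holds for every $n$. The upper bound comes from a smooth autonomous nonlinearity with two indistinguishable periodic solutions, and six equations give it up to the factor $\sqrt{\pi/2}$. For a single equation, the margin lies in $[4/5,1]$ for all $\ell$ and $\beta$.

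## 1. Introduction

Strings, cables and other vibrating structures are modelled by wave partial differential equations (PDEs), and their state must usually be estimated from a few signals. When the equation contains a Lipschitz nonlinearity, most observer designs require its Lipschitz constant to be small. It is then important to know whether this restriction belongs to the design or to the system.

For linear finite-dimensional systems, unknown input observers (UIOs) were characterized by Hautus [10]; see [9] for a nonlinear discrete-time counterpart. The relation between admissible Lipschitz constants and the distance to unobservability is discussed in [1, 14]. For PDEs, matrix inequalities give sufficient conditions for UIOs of semilinear first-order hyperbolic systems [4], and for boundary observers of partly clamped semilinear waves [6, 7]. In one space dimension, known displacement and slope at one end determine the solution without a smallness assumption; see [3, 11, 15] for this sideways approach and its variants. Ghaderi and Jacob [8] designed a UIO for $n$ coupled wave equations. It uses a spatial average and a boundary slope that is proportional to the boundary velocity. The boundary displacement is therefore known only up to a constant vector. To our knowledge, the limit that this missing vector imposes on pointwise nonlinearities has not been determined.

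Starting from [8], we study this limit when the wave, damping and stiffness matrices are $aI$, $bI$ and $mI$. Put $\ell=\sqrt{m/a}$ and $\beta=b/\sqrt m$, and measure Lipschitz constants in units of $m$. The contributions are as follows.

(i) For large $\ell$, convergent observers exist up to $(1-o(1))\sqrt{8/(3\ell)}$, however weak the damping. For $n\ge2$, the observer of [8] stops at $\rho(\beta)\le\beta$. Any criterion valid for all Lipschitz maps on $L^2$ stops at $\rho(\beta)+O(\ell^{-2})$.

(ii) For large $\ell$ and $n$, we construct systems with Lipschitz constant at most $(1+o(1))\max\{\rho(\beta),\sqrt{8/(3\ell)}\}$ that have no convergent observer. They are driven by a known sinusoidal input through two channels, and the disturbance is zero.

(iii) Coupling is responsible for this loss. For one equation, the margin is always at least $4/5$.

The construction in (ii) passes a solution through a sequence of frequencies. This idea comes from the elliptic examples of Pliś [13] and Meshkov [12]. Meshkov's example was applied in [5] to observability costs in several space dimensions. The estimate behind (i) is of Carleman and Agmon–Nirenberg type [2].

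## 2. Problem statement

Take the system of [8] with $A=aI$, $B=bI$, $D=mI$ and $a,b,m>0$. Use $\ell x$ and $\sqrt m\,t$ as new variables, divide the equation by $m$, and rename the remaining data. This gives

$$
\begin{aligned}
\mathcal Pw&:=w_{tt}+\beta w_t+w-w_{xx}=f(w)+Gu(t)+Fd(t),\qquad 0<x<\ell,\\
w_x(0,t)&=C_1w_t(0,t),\qquad w_x(\ell,t)=0,\\
y(t)&=C\int_0^\ell w(x,t)\,dx+Ku(t)+Hd(t).
\end{aligned}\tag{2.1}
$$

Here $w(x,t)\in\mathbb R^n$, the matrix $C_1$ is positive definite, and $f:\mathbb R^n\to\mathbb R^n$ is $\gamma$-Lipschitz in the Euclidean norm. The known input $u$ and the unknown input $d$ are locally square integrable. Solutions have $(w,w_t)$ continuous in $H^1\times L^2$.

The decoupling equations of [8] imply the matching condition

$$NC=0,\qquad NH=F\quad\text{for some matrix }N\tag{2.2}$$

(in their notation, $N=M^{-1}L$). Under (2.2), the forcing $r:=Gu+Fd=Gu+N(y-Ku)$ is known.

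The observer of [8] uses the *record* $(u,y,w_x(0,\cdot))$. By an *observer* we mean any rule that produces $\widehat w(\cdot,t)$ from the record up to time $t$. It may depend on $f$ and on all the matrices. It is *convergent* if $\|\widehat w(\cdot,t)-w(\cdot,t)\|_{L^2}\to0$ for all initial states and inputs.

The *margin* $\gamma_n(\beta,\ell)$ is the supremum of those $\gamma$ for which every system (2.1)–(2.2) with these values of $n,\beta,\ell$ and a $\gamma$-Lipschitz $f$ has a convergent observer. In the original units, the margin is $m\gamma_n$.

Set $z(\omega)=1-\omega^2+i\beta\omega$ and $\omega_*=\sqrt{\max\{1-\beta^2/2,0\}}$. Then $|z|$ decreases on $[0,\omega_*]$, and

$$
\rho=\rho(\beta):=\min_{\omega\in\mathbb R}|z(\omega)|=|z(\omega_*)|=
\begin{cases}\beta\sqrt{1-\beta^2/4},&\beta\le\sqrt2,\\ 1,&\beta\ge\sqrt2.\end{cases}
$$

The function $\rho$ is nondecreasing, and $\min\{1,\beta/\sqrt2\}\le\rho\le\min\{1,\beta\}$.

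If $w,\widetilde w$ solve the differential equation with the same $r$, then $v=\widetilde w-w$ satisfies

$$\mathcal Pv=Q(x,t)v,\qquad \|Q(x,t)\|\le\gamma.\tag{2.3}$$

Indeed, take $Q=(f(\widetilde w)-f(w))v^\top/|v|^2$, with $Q=0$ where $v$ vanishes or is undefined. If $f$ acts componentwise, $Q$ can be taken diagonal.

We need the following standard facts about the sideways problem. For $T>2\ell$, let $\Delta_T=\{0\le x\le\ell,\ x\le t\le T-x\}$.

**Lemma 2.1.** *Let $Q$ be measurable on $[0,\ell]\times\mathbb R$ with $\|Q\|\le\gamma\le1$. There is $k=k(\beta,\ell)$ with the following properties.*

*(a) Data $v(0,\cdot)\in H^1(0,T)$ and $v_x(0,\cdot)\in L^2(0,T)$ determine a unique solution of (2.3) on $\Delta_T$. The integral $\int_x^{T-x}(|v|^2+|v_x|^2+|v_t|^2)\,dt$ is at most $k$ times its value at $x=0$. Existence and uniqueness also hold for $\mathcal Pv=f(v)+r$.*

*(b) Let $V^c$ solve (2.3) on $[0,\ell]\times\mathbb R$ with $V^c(0,t)=c\in\mathbb R^n$ and $V^c_x(0,t)=0$. Then $V^c$ and its first derivatives are bounded by $k|c|$.*

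*(c) If $\beta\le1$, then $V^c-c\cosh x$ and its first derivatives are bounded by $\gamma xe^{3x}|c|$.*

*Proof.* With $q_\pm=v_x\pm v_t$, the equation becomes

$$v_x=\tfrac12(q_++q_-),\qquad(\partial_x\mp\partial_t)q_\pm=\tfrac\beta2(q_+-q_-)+v-Qv.$$

Integration along the lines $t=\text{const}$ and $t\pm x=\text{const}$ gives a Volterra system in $x$. Picard iteration and Gronwall's inequality, in $L^2$ or $L^\infty$, prove (a) and (b).

For (c), note that $\mathcal P(c\cosh x)=0$. Let $\mu(x)$ be the largest of the $L^\infty_t$ norms of the three unknowns associated with $V^c-c\cosh x$. Then $\mu(x)\le\int_0^x(3\mu(s)+\gamma|c|\cosh s)\,ds$, and Gronwall's inequality gives the bound. ∎

## 3. Observer design

The *copy observer* is

$$\mathcal P\widehat w=f(\widehat w)+r,\qquad \widehat w_x(0,t)=w_x(0,t),\qquad\widehat w_x(\ell,t)=0.\tag{3.1}$$

When $d=0$, the estimate of [8] satisfies exactly these equations.

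We add one reset, which recovers the missing boundary displacement. Fix $T>2\ell$. For $c\in\mathbb R^n$, let $w^c$ solve on $\Delta_T$

$$\mathcal Pw^c=f(w^c)+r,\qquad w^c(0,t)=c+C_1^{-1}\!\int_0^tw_x(0,s)\,ds,\qquad w^c_x(0,t)=w_x(0,t).$$

The *reset observer* follows (3.1) until time $T$. It then selects $c$ such that

$$w^c_x(\ell,t)=0\quad\text{for almost every }t\in(\ell,T-\ell).\tag{3.2}$$

Using the stored record, it solves (3.1) again from the state $(w^c,w^c_t)$ at time $\ell$, and outputs this solution for $t\ge T$.

The true value $c=w(0,0)$ satisfies (3.2) and gives $w^c=w$. It remains to decide when no other value does.

## 4. Stability analysis

The range of the copy observer follows from the usual small-gain argument.

**Theorem 4.1.** *The observer (3.1) is convergent if $\gamma<\rho$. For $n\ge2$, it fails for a linear $f$ with $\gamma=\rho$.*

*Proof.* The error $e=\widehat w-w$ satisfies $\mathcal Pe=g$ with $|g|\le\gamma|e|$ and homogeneous Neumann conditions. The linear equation is exponentially stable. Its cosine modes have symbols $\lambda-\omega^2+i\beta\omega$ with $\lambda\ge1$, and

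$$|\lambda-\omega^2+i\beta\omega|\ge|z(\omega/\sqrt\lambda)|\ge\rho.$$

Plancherel's theorem and causality give $\|e\|\le k+(\gamma/\rho)\|e\|$ in $L^2((0,\ell)\times(0,t))$, with $k$ independent of $t$. Hence $g$ is square integrable on $(0,\ell)\times(0,\infty)$, and exponential stability gives $e(\cdot,t)\to0$.

For the second claim, identify two coordinates with $\mathbb C$ and let $f$ be multiplication by $z(\omega_*)$ on them and zero on the others. Then $e^{i\omega_*t}$ solves the error equation. ∎

To go beyond $\rho$, we consider three cases.

- **(A)** $0<\epsilon<1$, $\ell\ge\ell_0(\epsilon)$, $\beta\le3\ell^{-1/2}$ and $\gamma\le(1-\epsilon)\sqrt{8/(3\ell)}$.
- **(B)** $f$ acts componentwise, so that $Q$ is diagonal, and $\gamma\le1-\beta^2/4$.
- **(C)** $\beta\le1$ and $\gamma\le\frac12e^{-3\ell}$.

**Lemma 4.2.** *There is a choice of $\ell_0(\epsilon)$ such that, in each of these cases,*

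$$|c|\le k\,\|V^c_x(\ell,\cdot)\|_{L^2(\ell,T-\ell)}\qquad(c\in\mathbb R^n)\tag{4.1}$$

*for some $T>2\ell$ and $k$ independent of $Q$ and $n$.*

*Proof.* In case (C), Lemma 2.1(c) gives $|V^c_x(\ell,t)|\ge(\sinh\ell-\ell/2)|c|$.

In case (B), it suffices to take $n=1$ and $c=1$. The function $U=e^{\beta t/2}V^1$ solves $U_{xx}-U_{tt}=qU$ with $q=1-\beta^2/4-Q\ge0$. Thus

$$U(x,t)=e^{\beta t/2}\cosh\frac{\beta x}2+\frac12\int_0^x\!\int_{t-x+s}^{t+x-s}(qU)(s,t')\,dt'\,ds.$$

Picard iteration shows that $U\ge0$, so the double integral is nondecreasing in $x$. Therefore $V^1_x(\ell,t)\ge\frac\beta2\sinh\frac{\beta\ell}2$. In both cases any $T>2\ell$ works.

Now consider (A). Let $|c|=1$, $v=V^c$ and $g=Qv$. Write $\langle\cdot,\cdot\rangle$ for the Euclidean product averaged over $t\in(\ell,T-\ell)$, and $\|\cdot\|$ for its norm. We first fix $\ell$ and then take $T$ large. The signs $\doteq$, $\gtrsim$, $\lesssim$ mean $=$, $\ge$, $\le$ up to an additive error $O(1/T)$, uniform in $x$, $Q$ and $n$.

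*Step 1: averaged identities.* The equation $v_{xx}=v_{tt}+\beta v_t+v-g$ gives

$$
\begin{aligned}
\partial_x(v\cdot v_x)&=|v_x|^2-|v_t|^2+|v|^2-g\cdot v+\partial_t\big(v\cdot v_t+\tfrac\beta2|v|^2\big),\\
\partial_x(|v_x|^2+|v_t|^2-|v|^2)&=2\beta v_x\cdot v_t-2g\cdot v_x+2\partial_t(v_x\cdot v_t),\\
\partial_x(v_x\cdot v_t)&=\beta|v_t|^2-g\cdot v_t+\tfrac12\partial_t(|v|^2+|v_x|^2+|v_t|^2).
\end{aligned}
$$

These identities hold in distributions. The first follows by testing with the Lipschitz function $v$, and the others by the chain rule for $|q_\pm|^2$ along characteristics.

Set $J=\langle v,v_x\rangle$, $E=\|v_x\|^2+\|v_t\|^2-\|v\|^2$ and $W=\langle v_x,v_t\rangle$. By Lemma 2.1(b), these functions are Lipschitz in $x$, and time derivatives average to $O(1/T)$. Hence $\langle v,v_t\rangle\doteq0$, $(\|v\|^2)'=2J$, and

$$J'\doteq2\|v_x\|^2-E-\langle g,v\rangle,\qquad E'\doteq2\beta W-2\langle g,v_x\rangle,\qquad W'\doteq\beta\|v_t\|^2-\langle g,v_t\rangle.\tag{4.2}$$

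*Step 2: a Lyapunov functional in $x$.* Define $x_0$ by $\tanh^3x_0=1-\epsilon/2$. On $[x_0,\ell]$, let

$$\kappa^3=1-\frac\epsilon2-(1-\epsilon)\frac{x-x_0}{\ell},\qquad\tau=\frac\beta{2\kappa}.$$

Then $\kappa^3\ge\epsilon/2$. With constants depending only on $\epsilon$, we have $\kappa'=O(\ell^{-1})$, $\tau=O(\ell^{-1/2})$ and $\tau'=O(\ell^{-3/2})$. Consider

$$\Psi=-E+2\kappa J-2\kappa^2\|v\|^2+2\tau W,\qquad p=v_x-\kappa v-\tau v_t.$$

Expanding $\|p\|^2$ gives

$$\|v\|^2-\Psi\doteq\|p\|^2+\kappa^2\|v\|^2+(1-\tau^2)\|v_t\|^2.$$

For large $\ell$ we have $\tau\le1/2$. Since $\|v_x\|^2\le3(\|p\|^2+\kappa^2\|v\|^2+\tau^2\|v_t\|^2)$, it follows that

$$2|W|\le\|v_x\|^2+\|v_t\|^2\lesssim3(\|v\|^2-\Psi).\tag{4.3}$$

From (4.2) and $\beta=2\kappa\tau$ we obtain

$$\Psi'-2\kappa\Psi\doteq4\kappa\|p\|^2+2\langle g+\kappa'v,p\rangle-2\kappa\kappa'\|v\|^2+2\tau'W.$$

Complete the square in $p$, and use $\|g\|\le\gamma\|v\|$ and (4.3). This yields

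$$\Psi'-(2\kappa+3|\tau'|)\Psi\gtrsim\frac{-8\kappa^2\kappa'-(\gamma+|\kappa'|)^2-12\kappa|\tau'|}{4\kappa}\,\|v\|^2.\tag{4.4}$$

Because $-8\kappa^2\kappa'=8(1-\epsilon)/(3\ell)$, the numerator is at least $8\epsilon(1-\epsilon)/(3\ell)-O(\ell^{-3/2})$. It is therefore positive for $\ell\ge\ell_0(\epsilon)$.

*Step 3: propagation to $x=\ell$.* Lemma 2.1(c) and $\kappa(x_0)=\tanh x_0$ give

$$\Psi(x_0)=1+O(\ell^{-1/2}),\qquad J(x_0)=\sinh x_0\cosh x_0+O(\ell^{-1/2}).$$

For large $\ell$, and then large $T$, inequality (4.4) thus gives $\Psi\ge1/2$ on $[x_0,\ell]$. By (4.2) and (4.3),

$$
J'\doteq\Psi+2\|v_x-\tfrac\kappa2v\|^2+\tfrac32\kappa^2\|v\|^2-2\tau W-\langle g,v\rangle
\gtrsim\tfrac12+\big(\tfrac32\kappa^2-3\tau-\gamma\big)\|v\|^2.
$$

The last coefficient is positive for large $\ell$, so $J'\ge1/4$ for large $T$. Taking $\ell_0\ge x_0+4$, we get $J(\ell)\ge1$. Since $v$ is bounded by Lemma 2.1(b), the Cauchy–Schwarz inequality proves (4.1). ∎

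**Theorem 4.3.** *Assume (2.2) and one of (A), (B), (C), and take $T$ from Lemma 4.2. Then the reset observer is well defined, and $\widehat w(\cdot,t)=w(\cdot,t)$ for all $t\ge T$ and all $u,d$. Moreover, there is $k$ such that the difference $v$ of any two solutions of (2.1) with the same forcing $r$ satisfies*

$$\|(v,v_t)(\cdot,T)\|_{H^1\times L^2}\le k\,\|v_x(0,\cdot)\|_{L^2(0,T)}.\tag{4.5}$$

*Proof.* If $c$ and $c'$ satisfy (3.2), then $w^c-w^{c'}=V^{c-c'}$ on $\Delta_T$ for a matrix $Q$ as in (2.3). Inequality (4.1) gives $c=c'$, which proves the first claim.

For (4.5), let $c=v(0,0)$ and $\eta=\|v_x(0,\cdot)\|_{L^2(0,T)}$. Since $v_t(0,t)=C_1^{-1}v_x(0,t)$, the data of $v-V^c$ at $x=0$ have size $O(\eta)$. Lemma 2.1(a), the condition $v_x(\ell,t)=0$ and (4.1) give $|c|=O(\eta)$. By Lemma 2.1(a) again, the energy of $v$ integrated over $\ell<t<T-\ell$ is $O(\eta^2)$. The forward energy inequality completes the proof. ∎

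If the observer starts from the true state, its error vanishes for every $d$. It therefore meets the $H_\infty$ requirement of [8] at every attenuation level.

**Remark 4.4.** The pointwise action of $f$ is essential. Let $n\ge2$, fix a nonzero real $\varphi_0\in C_c^\infty(0,1)$ with zero mean, and put $\varphi(x)=\varphi_0(x/\ell)$. On one complex coordinate, define the nonlocal map

$$f(w)=\frac{\int w\varphi\,dx}{\int\varphi^2\,dx}\,\big(z(\omega_*)\varphi-\varphi''\big).$$

Its norm on $L^2$ is at most $\rho+O(\ell^{-2})$. With $u=0$ and $d=0$, both $0$ and $\varphi e^{i\omega_*t}$ are solutions with zero record. No criterion valid for all Lipschitz maps on $L^2$ can therefore go beyond this value.

## 5. Counterexample design

The static solution $c\cosh x$ of $\mathcal Pv=0$ has zero velocity and slope at $x=0$, but it violates the condition at $x=\ell$. For weak damping, a wave of frequency $\omega<1$ grows in $x$ at a rate close to $\sqrt{1-\omega^2}$. We will stop the growth by passing the solution between components of increasing frequency.

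Call $(n_1,\Lambda)$ *admissible* if there are $\nu>0$ and a nonnegative $\chi\in C_c^\infty(-n_1/2,n_1/2)$ such that, for every $s\in\mathbb R$, we have $\sum_j\chi(s-j)^2>0$ and

$$\sum_{j\in\mathbb Z}\Big(\frac{|s-j|}\nu\chi(s-j)+\frac{4\nu}3|\chi'(s-j)|\Big)^2\le\Lambda^2\sum_{j\in\mathbb Z}\chi(s-j)^2.\tag{5.1}$$

**Lemma 5.1.** *For each $\Lambda>\sqrt{8/3}$ there is an integer $n_1$ such that $(n_1,\Lambda)$ is admissible. If $\Lambda>\sqrt{4\pi/3}$, one can take $n_1=2$.*

*Proof.* The Gaussian $g(s)=e^{-s^2/2}$ satisfies $\int(|s|g+|g'|)^2=2\int g^2$. A smooth cutoff changes this ratio arbitrarily little. For the truncated $g$, take $\chi(s)=g(s/\sigma)$ and $\nu=\sqrt3\,\sigma/2$. After division by $\sigma$, the two sums in (5.1) are Riemann sums. As $\sigma\to\infty$, they converge uniformly in $s$ to $\frac43\int(|s|g+|g'|)^2$ and $\int g^2$. This proves the first claim.

For the second, let $\chi_0(s)=\cos(\pi s/2)$ on $(-1,1)$ and $\chi_0=0$ elsewhere. Summing over $|s-j|<1$, we have $\sum\chi_0^2=1$ and $\sum(\chi_0')^2\le\pi^2/4$. For $s=\frac12+h$ with $|h|\le\frac12$,

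$$\sum(s-j)^2\chi_0(s-j)^2=\tfrac14+h^2-h\sin\pi h\le\tfrac14.$$

Take $\chi=\Phi\circ\chi_0$, where $\Phi$ is smooth, vanishes near $0$, satisfies $0\le\Phi'\le1$, and is uniformly close to the identity on $[0,1]$. Then $\sum\chi^2$ is uniformly close to $1$. By Minkowski's inequality, the left side of (5.1) is at most $(\frac1{2\nu}+\frac{2\pi\nu}3)^2$, whose minimum over $\nu$ is $4\pi/3$. ∎

**Lemma 5.2.** *Let $(n_1,\Lambda)$ be admissible, let $\epsilon>0$, and put $\Gamma=\max\{\rho,\Lambda\ell^{-1/2}\}$. There is $\ell_0$ such that, for all $\ell\ge\ell_0$ and $\beta>0$, some smooth, nowhere vanishing $v:[0,\ell]\times\mathbb R\to\mathbb C^{n_1}$ has the following properties.*

1. *It has period $2\pi\ell$ in $t$, and $\int_0^\ell v(x,t)\,dx=0$.*
2. *It equals $c\cosh x$ near $x=0$ and $c'e^{i\widetilde\omega t}$ near $x=\ell$, for constant vectors $c,c'$ and a real number $\widetilde\omega$.*
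3. *It satisfies $|\mathcal Pv|\le(1+\epsilon)\Gamma|v|$ everywhere.*

*Proof.* Put $\delta=\epsilon/3$ and $\xi=x/\ell$. All $O$ and $o$ terms in $\ell$ are uniform in $x$, $t$ and $\beta$.

*Step 1: profiles independent of $\ell$ and $\beta$.* Choose smooth nondecreasing functions $\alpha:\mathbb R\to[0,\pi/2]$ and $S:[0,1]\to[0,1]$ with

$$\alpha'\sin2\alpha\le1+\delta,\qquad S'\cos\alpha(S)\le\tfrac23(1+\delta).\tag{5.2}$$

We require $\alpha=0$ near $(-\infty,0]$ and $\alpha=\pi/2$ near $[1,\infty)$. We also require $S=0$ on $[0,\xi_1]$ and $S=1$ on $[\xi_2,1]$, where $0<\xi_1<\xi_2<1$.

To obtain them, start both functions from zero at a small argument $\eta>0$, and solve

$$\alpha'=\frac{1+\delta/2}{\sin2\alpha+\eta},\qquad S'=\frac{2/3}{\cos\alpha(S)+\eta}$$

until they reach their final values. Extend them by constants. Since $\int_0^{\pi/2}\sin2\alpha\,d\alpha=1$ and $\int_0^{\pi/2}\cos\alpha\sin2\alpha\,d\alpha=2/3$, both arrival points tend to $1/(1+\delta/2)<1$ as $\eta\to0$. Fix a small $\eta$ and mollify.

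Choose $\xi_3\in(\xi_2,1)$ and three more smooth functions on $[0,1]$:

- $\zeta_0$ takes values in $[0,1]$, equals $1$ near $0$, and is supported in $[0,\xi_1)$.
- $\zeta$ takes values in $[0,1]$, equals $1$ on $[0,\xi_2]$, and vanishes exactly on $[\xi_3,1]$.
- $\phi$ has modulus one, equals $1$ on $[0,\xi_3]$ and near $1$, and satisfies $\int_{\xi_3}^1\phi=0$.

For $\phi$, take a real $\vartheta\in C_c^\infty(\xi_3,1)$ that is odd about the midpoint and has $|\vartheta|=1$ on more than half of the interval. The integral of $e^{i\lambda\vartheta}$ over this interval is real and changes sign between $\lambda=0$ and $\lambda=\pi$.

*Step 2: frequencies and growth rates.* Let $\omega(\sigma)=\omega_*\sin\alpha(\sigma)$ and $Z=z\circ\omega$. Then $|Z|\le1$, $\operatorname{Re}Z>0$, and

$$\cos^2\alpha\le|Z|\le\cos^2\alpha+\tfrac{\beta^2}2+\beta,\qquad Z'=(-2\omega_*^2\sin\alpha+i\beta\omega_*)\,\alpha'\cos\alpha.$$

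Since $\beta\omega_*\le1$, the principal square root satisfies $|(\sqrt Z)'|\le\frac32\alpha'$. The number

$$\Theta=\max\Big\{\sup|Z'|,\ \tfrac32\sup\big(|Z(S)|^{1/2}S'\big)\Big\}$$

is bounded independently of $\beta$. By (5.2), there is $\beta_0>0$ such that $\Theta\le1+2\delta$ for $\beta\le\beta_0$. For $\beta\ge\beta_0$ and large $\ell$, we have $\Theta\Lambda\ell^{-1/2}\le\rho(\beta_0)\le\rho$. In both cases,

$$\Theta\Lambda\ell^{-1/2}\le(1+2\delta)\Gamma.\tag{5.3}$$

Define

$$\kappa(x)=\zeta(\xi)\Big(\sqrt{Z(S(\xi))}+\ell^{-2/3}S(\xi)\Big),\qquad R(x)=\big(1+e^{-2x}\zeta_0(\xi)\big)\,\phi(\xi)\exp\Big(-\int_x^\ell\kappa\Big).$$

For $\xi\le\xi_1$, the function $R$ is a constant multiple of $e^x+e^{-x}\zeta_0(\xi)$. For $\xi_1\le\xi\le\xi_3$, it satisfies $R'=\kappa R$, with $\kappa'=O(\ell^{-1})$. For $\xi\ge\xi_3$, it equals $\phi(\xi)$. Hence, on the whole interval,

$$R''/R=\zeta^2Z(S)+O(\ell^{-2/3}).\tag{5.4}$$

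Also $|R|\le2\exp(-\ell^{1/3}\int_\xi^1\zeta S)$, so dominated convergence gives

$$\int_0^{\xi_3}|R|\,d\xi=o(1).\tag{5.5}$$

*Step 3: passing between components.* Let $N_\ell=\nu\sqrt\ell$, $s(x)=N_\ell S(\xi)$ and $\omega_j=\lfloor\ell\,\omega(j/N_\ell)\rfloor/\ell$. Index the standard basis $\mathbf e_j$ of $\mathbb C^{n_1}$ modulo $n_1$, and set

$$v^0(x,t)=R(x)\sum_{j\in\mathbb Z}\chi(s(x)-j)\,e^{i\omega_jt}\,\mathbf e_j.$$

At each $x$, at most one index in each residue class contributes. Therefore

$$|v^0|^2=|R|^2\sum_j\chi(s-j)^2,$$

which is comparable to $|R|^2$. The function $v^0$ has period $2\pi\ell$ in $t$.

For large $\ell$, all contributing frequencies are zero when $\xi\le\xi_1$. They all equal $\widetilde\omega=\lfloor\ell\omega_*\rfloor/\ell$ when $\xi\ge\xi_2$. Thus $v^0$ has property 2.

The coefficient of $Re^{i\omega_jt}\mathbf e_j$ in $\mathcal Pv^0$ is

$$\Big(z(\omega_j)-\frac{R''}R\Big)\chi-\Big(2\frac{R'}Rs'+s''\Big)\chi'-(s')^2\chi'',$$

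where $\chi$ and its derivatives are evaluated at $s-j$. Both $s''$ and $(s')^2$ are $O(\ell^{-1})$. Rounding the frequencies changes $z$ by $O(\ell^{-1})$, uniformly in $\beta$, because all frequencies vanish when $\beta\ge\sqrt2$.

For $\xi\le\xi_2$, equation (5.4) and the definition of $\Theta$ give

$$\Big|z(\omega_j)-\frac{R''}R\Big|\le\frac{\Theta|s-j|}{\nu\sqrt\ell}+O(\ell^{-2/3}),\qquad\Big|2\frac{R'}Rs'\Big|\le\frac{4\Theta\nu}{3\sqrt\ell}+O(\ell^{-1}).$$

By (5.1), on this region $|\mathcal Pv^0|\le(\Theta\Lambda\ell^{-1/2}+O(\ell^{-2/3}))|v^0|$.

For $\xi\ge\xi_2$, the function $s$ is constant, and

$$\mathcal Pv^0=\big((1-\zeta^2)z(\omega_*)+O(\ell^{-2/3})\big)v^0.$$

Combining the two regions with (5.3), we find

$$|\mathcal Pv^0|\le(1+2\delta+o(1))\,\Gamma|v^0|.\tag{5.6}$$

*Step 4: removing the average.* Let $\bar v(t)=\int_0^1v^0\,d\xi$. Since $v^0_x$ vanishes at both ends, $\mathcal P\bar v=\int_0^1\mathcal Pv^0\,d\xi$. The interval $[\xi_3,1]$ contributes to neither integral, because $\phi$ and $\phi''$ have zero integral there. Thus (5.5) and (5.6) give $\bar v=o(1)$ and $\mathcal P\bar v=o(\Gamma)$.

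Fix $\psi_0\in C_c^\infty(\xi_3,1)$ with integral one, and put $v=v^0-\psi_0(\xi)\bar v(t)$. Properties 1 and 2 hold. On the support of $\psi_0$, the modulus $|v^0|$ is bounded below by a positive constant. The correction is $o(1)$, and

$$\mathcal P(\psi_0\bar v)=\psi_0\mathcal P\bar v-\ell^{-2}\psi_0''\bar v=o(\Gamma).$$

Hence $v$ does not vanish, and property 3 follows from (5.6) for large $\ell$. ∎

The function $v$ solves (2.3) with a matrix that depends on $(x,t)$, whereas $f$ may depend only on $w$. We use two more real components to encode $x$ and $t$.

**Theorem 5.3.** *Let $(n_1,\Lambda)$ be admissible and $\epsilon>0$. There is $\ell_0$ such that the following holds for all $\ell\ge\ell_0$, $\beta>0$ and $n\ge2n_1+2$. Let $C_1=c_1I$ with $c_1>0$, let $\operatorname{rank}G\ge2$, and let $C,F,H,K$ be arbitrary. Then there are a sinusoidal input $u$ and a smooth bounded $f:\mathbb R^n\to\mathbb R^n$ with*

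$$\operatorname{Lip}f\le(1+\epsilon)\max\{\rho,\Lambda\ell^{-1/2}\}$$

*such that (2.1), with $d=0$, has two smooth solutions of the same period that differ everywhere and have the same record. In particular, no convergent observer exists.*

*Proof.* Take $v$ from Lemma 5.2 with $\epsilon/2$ in place of $\epsilon$. After an orthogonal change of coordinates, write $\mathbb R^n=\mathbb C\times\mathbb C^{n_1}\times\mathbb R^{n-2n_1-2}$, with the first factor contained in the range of $G$.

Let $\Omega=1/(j\ell)$ for a large integer $j$, and set

$$\psi(x)=\sinh\big(\sqrt{z(\Omega)}\,(\ell-x)\big),\qquad h(x)=\frac{\psi(0)}{ic_1\Omega}+\int_0^x\psi,\qquad X(x,t)=h(x)e^{i\Omega t}.$$

Then $X_x(0,t)=c_1X_t(0,t)$ and $X_x(\ell,t)=0$. Since $(z(\Omega)h-h'')'=0$, the function $\mathcal PX$ is independent of $x$. We can therefore choose a sinusoidal $u$ with $Gu=(\mathcal PX,0,0)$.

We claim that $|h|'>0$ on $(0,\ell)$. As $\Omega\to0$, the ratio $\psi(x)/\sinh(\ell-x)$ tends uniformly to $1$. For large $j$ we may thus write $\psi=|\psi|e^{i\theta}$ with $|\theta|<\pi/4$ on $[0,\ell)$. The function $\operatorname{Im}(\bar\psi\psi')=|\psi|^2\theta'$ vanishes at $\ell$ and has derivative $\beta\Omega|\psi|^2\ge0$. Hence $\theta$ is nonincreasing, and

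$$\tfrac12(|h|^2)'(x)=\frac{|\psi(0)\psi(x)|}{c_1\Omega}\sin\big(\theta(0)-\theta(x)\big)+\int_0^x|\psi(s)\psi(x)|\cos\big(\theta(s)-\theta(x)\big)\,ds>0.$$

It follows that $X$ is a diffeomorphism from $(0,\ell)\times\mathbb R/(2\pi\Omega^{-1}\mathbb Z)$ onto the open annulus with radii $|h(0)|>0$ and $|h(\ell)|$.

The complex matrix $Q=(\mathcal Pv)v^*/|v|^2$ has period $2\pi/\Omega$ in $t$. It satisfies $Qv=\mathcal Pv$ and $\|Q\|\le(1+\epsilon/2)\Gamma$. By property 2, it is zero near $x=0$ and constant near $x=\ell$. Therefore $Q\circ X^{-1}$ extends by constants to a smooth Lipschitz function $\widetilde Q$ on $\mathbb C$, with the same norm bound.

Let $\operatorname{sat}_\eta$ be a smooth radial $1$-Lipschitz map of $\mathbb C^{n_1}$ that is the identity on the ball of radius $\eta$ and is bounded by $2\eta$. Define

$$f(w^{(1)},w^{(2)},w^{(3)})=\big(0,\ \widetilde Q(w^{(1)})\operatorname{sat}_\eta(w^{(2)}),\ 0\big).$$

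Then $\operatorname{Lip}f\le(1+\epsilon/2)\Gamma+2\eta\operatorname{Lip}\widetilde Q$, which is at most $(1+\epsilon)\Gamma$ for small $\eta$.

Put $\lambda=\eta/\sup|v|$. Both $(X,0,0)$ and $(X,\lambda v,0)$ solve (2.1), since $v_x(0,t)=v_t(0,t)=v_x(\ell,t)=0$. They have the same boundary slope and the same spatial average, so their records agree. Their $L^2$ distance is bounded below, so no estimate can converge to both. ∎

We can now determine the margin.

**Theorem 5.4.** *The margin of the class (2.1)–(2.2) has the following properties.*

*(a) For each $\epsilon\in(0,1)$ there are $\ell_0$ and $n_0$ such that, for all $\ell\ge\ell_0$, $n\ge n_0$ and $\beta>0$,*

$$1-\epsilon\ \le\ \frac{\gamma_n(\beta,\ell)}{\max\{\rho(\beta),\sqrt{8/(3\ell)}\}}\ \le\ 1+\epsilon.$$

*The lower bound holds for every $n\ge1$. The upper bound holds for every $n\ge6$ if $8$ is replaced by $4\pi$.*

*(b) There are absolute constants $k_1,k_2>0$ such that, for all $n\ge6$ and all $\beta,\ell>0$,*

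$$k_1\min\{1,\beta+\ell^{-1/2}\}\le\gamma_n(\beta,\ell)\le k_2\min\{1,\beta+\ell^{-1/2}\}.$$

*(c) For all $\beta,\ell>0$, we have $4/5\le\gamma_1(\beta,\ell)\le1$.*

*Proof.* Theorem 4.1 gives $\gamma_n\ge\rho$. Also $\gamma_n\le1$: if $f(w)=w$, $C=0$, $F=0$ and the inputs vanish, every constant state has zero record.

(a) If $\beta\le3\ell^{-1/2}$, the lower bound follows from $\gamma_n\ge\rho$ and case (A) of Theorem 4.3. Otherwise, $\rho\ge\min\{1,\beta/\sqrt2\}\ge\sqrt{8/(3\ell)}$ for $\ell\ge3$, and $\gamma_n\ge\rho$ suffices. The upper bounds follow from Lemma 5.1 and Theorem 5.3, applied with $F=0$.

(b) Fix $\epsilon=1/2$ in (a) and take $\ell_0\ge1$. This proves the claim for $\ell\ge\ell_0$. For $\ell<\ell_0$, Theorem 4.1 and case (C) give $\min\{\rho(1),\frac12e^{-3\ell_0}\}\le\gamma_n\le1$. In this range, $\min\{1,\beta+\ell^{-1/2}\}$ lies in $[\ell_0^{-1/2},1]$.

(c) Case (B) gives $\gamma_1\ge1-\beta^2/4\ge4/5$ when $\beta^2\le4/5$. Otherwise $\gamma_1\ge\rho(\sqrt{4/5})=4/5$. ∎

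## 6. Numerical example

The example of [8] has $a=2$, $b=4$, $m=4.5$ and Lipschitz constant $0.1$. For these coefficients, $\beta>\sqrt2$ and $\rho=1$. The margin in the original units is therefore exactly $4.5$, and the copy observer converges for every smaller constant.

Now reduce the damping to $b=0.01$. For $n\ge2$, the copy observer can fail at $m\rho\approx0.0212$. If $f$ acts componentwise, as it does in that example, the reset observer is exact in finite time up to $m-b^2/4=4.499975$.

Finally, keep $m=4.5$, let $b\le2a^{1/4}$, and allow general pointwise coupling. For all sufficiently small $a$ and all $n\ge6$, Theorem 5.4 gives

$$5.04\,a^{1/4}\le m\gamma_n\le6.33\,a^{1/4},\qquad\text{whereas}\qquad m\gamma_1\ge3.6.$$

## 7. Conclusion

For many identical wave equations on a long interval, with pointwise coupling and the matching condition, the Lipschitz margin in the original units is asymptotically

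$$\max\Big\{m\,\rho(b/\sqrt m),\ \sqrt{8/3}\;a^{1/4}m^{3/4}\Big\}.$$

When the first term dominates, the copy observer underlying [8] is asymptotically optimal among all causal observers. When the second dominates, one reset attains the margin asymptotically.

The order of the margin for $2\le n\le5$, the sharp constant for fixed $n$, and the case of general coefficient matrices remain open. We have not optimized $\ell_0$, the horizon $T$, or the constant in (4.5).
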